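\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,times,framed,url}
\usepackage[margin=1.1in]{geometry}
\usepackage[authoryear,round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\norm}[1]{\left\|#1\right\|_2}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\mE}{\mathbf{E}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mK}{\mathbf{K}}
\newcommand{\mM}{\mathbf{M}}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\mR}{\mathbf{R}}
\newcommand{\mU}{\mathbf{U}}
\newcommand{\mV}{\mathbf{V}}
\newcommand{\mW}{\mathbf{W}}
\newcommand{\mX}{\mathbf{X}}
\newcommand{\mY}{\mathbf{Y}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vq}{\mathbf{q}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vx}{\mathbf{x}}
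\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\val}{\bm{\alpha}}
\newcommand{\vbe}{\bm{\beta}}
\newcommand{\xt}{\tilde{\vx}_{opt}}

\title{Feature Selection for Regularized Least Squares:\\ A Short Proof by Determinants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the guarantee of Paul and Drineas for deterministic feature selection in regularized least squares classification. With $n$ training points, $O(n/\epsilon^2)$ rescaled features preserve the classification function at a test point up to an additive error proportional to $\epsilon$. The hard ingredient is linear-size spectral sparsification. We prove it from scratch, by showing that a potential built from two determinants grows by a fixed factor at every greedy step. One identity then yields the error bound. The original statement needs a correction: when the test point leaves the span of the training set, a deterministic selection must be allowed to see it. We show by an example that this is unavoidable, and we prove that a randomized selection attains the same bounds without seeing the test point.
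\end{abstract}

\section{Introduction}

Regularized Least Squares Classification (RLSC) fits a ridge regression to labels $\pm1$ and classifies a new point by the sign of the fitted function. When the number $d$ of features far exceeds the number $n$ of training points, one would like to discard most features and still compute nearly the same function. A selection rule is unsupervised if it never reads the labels.

The main theorem of \citet[Theorem~1]{PD15} bounds the change in the fitted function after a deterministic, unsupervised selection of $O(n/\epsilon^2)$ features. Its proof has two layers. The selection is imported from the sparsification theorem of \citet{BSS09}, known as BSS. Its effect on the classifier is then estimated by a Neumann series and several singular value perturbation bounds. In this paper we replace both layers by short direct arguments.

\section{Our Contributions}

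Our main contribution is a half-page proof of linear-size sparsification (Lemma~\ref{lem:det}). It uses the formula for the determinant of a rank-one update, one-variable calculus, and the fact that one probability vector cannot lie strictly below another. With $r$ vectors in dimension $\ell$ it gives error $\sqrt{6\ell/r}$, compared with $3\sqrt{\ell/r}$ in Lemma~2 of \citet{PD15}, and its algorithm has the same running time. It does not reach the sharper constant of BSS, which the RLSC theorem does not need.

The whole proof of the RLSC guarantee consists of Lemma~\ref{lem:det}, Lemma~\ref{lem:err} and the few lines after Theorem~\ref{thm:main}. We obtain the bound stated by Paul and Drineas when the regularization parameter $\lambda$ is zero, and half of their bound when $\lambda>0$. Their relative-error theorem follows in two more lines. Their fixed-design risk bounds are separate results and are not treated here.

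\textbf{A correction to the statement.} Paul and Drineas select features from the training set alone and allow an arbitrary test point. In that reading their theorem is false, whichever deterministic rule is used (Theorem~\ref{thm:counter}). The gap is their Lemma~7, whose proof is deferred to an analogous lemma about random sampling. For test points in the span of the training set we prove the theorem with no change of hypotheses. For other test points one must give up either determinism or independence from the test point, and we prove the full bounds in both cases. Theorem~\ref{thm:main} is deterministic and uses the unlabeled test point. Theorem~\ref{thm:rand} is randomized and uses the training set alone.

\section{Background and Related Work}

\subsection{Notation}
We write $\norm{\cdot}$ for the Euclidean and spectral norms, $\ve_i$ for the standard basis vectors, and $\mM\succ0$ ($\mM\succeq 0$) when $\mM$ is positive definite (semidefinite). The training matrix $\mX\in\RR^{d\times n}$ has rank $n$, extreme singular values $\sigma_{max}$ and $\sigma_{min}$, and condition number $\kappa_{\mX}=\sigma_{max}/\sigma_{min}$. The columns of $\mU$ and $\mU^\perp$ are orthonormal bases of the range of $\mX$ and of its orthogonal complement. Every test point has a unique decomposition $\vq=\mX\val+\mU^\perp\vbe$.

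For $\mM\succ0$ and real $t$,
\begin{equation}\label{eq:rankone}
\det(\mM+t\vv\vv^T)=\left(1+t\,\vv^T\mM^{-1}\vv\right)\det\mM ,
\end{equation}
and $\mM+t\vv\vv^T\succ0$ exactly when the factor in parentheses is positive. Indeed, that factor is an eigenvalue of $\mM^{-1/2}(\mM+t\vv\vv^T)\mM^{-1/2}$, and the others equal one.

\subsection{Matrix Sampling Formalism}
A \emph{sampling and rescaling matrix} is a matrix $\mR\in\RR^{r\times d}$ each of whose rows is a positive multiple of some $\ve_i^T$. It keeps at most $r$ features. The reduced data are $\tilde\mX=\mR\mX$ and $\tilde\vq=\mR\vq$. Throughout, $\mW=\mR^T\mR$ is the diagonal matrix of feature weights.

\subsection{RLSC Basics}
Let $\mK=\mX^T\mX$, let $\vy\in\RR^n$ hold the labels, and let $\lambda\ge0$. RLSC minimizes $\norm{\mK\vx-\vy}^2+\lambda\vx^T\mK\vx$. After feature selection, $\mK$ is replaced by $\tilde\mK=\mX^T\mW\mX$. When $\tilde\mK\succ0$, the two minimizers and classification functions are
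\begin{align*}
\vx_{opt}&=(\mK+\lambda\mI)^{-1}\vy, & f(\vq)&=\vq^T\mX\vx_{opt},\\
\xt&=(\tilde\mK+\lambda\mI)^{-1}\vy, & \tilde f(\vq)&=\tilde\vq^T\tilde\mX\xt=\vq^T\mW\mX\xt .
\end{align*}

\subsection{Related Work}
The closest predecessor of Lemma~\ref{lem:det} is the proof of \citet{BSS09}; see also the exposition of \citet{Spielman18}. We take from it the greedy rank-one updates, the two barriers around the spectrum, and the choice of an index by averaging. That proof moves the barriers on a prescribed schedule and keeps two resolvent traces bounded. It needs a shift lemma for each barrier, and then an inequality between sums of expressions in the squared resolvents. In our proof the barriers are held fixed while a step is analyzed, so Eqn.~\eqref{eq:rankone} gives the effect of the step exactly and none of these three estimates arises.

\citet{ALO15} derive sparsification from a regret bound for the $\ell_{1/2}$ regularizer. The idea of determining the barriers by a trace normalization comes from their work. In their language our potential corresponds to the log-determinant regularizer, which is familiar in online learning \citep{MHT17}, but we need no regret bound. \citet{RR20}, \citet{LWZ25} and \citet{Vaughn26} prove a matrix partial coloring theorem and apply it in phases, summing the errors. The last two proofs are elementary, and these methods also handle summands of higher rank. Our argument has no partial coloring, phases or second-order expansion. Increasing a determinant greedily is classical in optimal design \citep{Wynn70}, and it is well known that the BSS potentials are derivatives of $\log\det$; \citet{Saunderson25} uses this to extend BSS to other cones. We have not found the growth argument of Lemma~\ref{lem:det} in earlier work.

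Lemma~\ref{lem:err} is the standard residual argument of sampled least squares \citep{DMM06,Sarlos06}, applied to the regression of $\vq$ on $\mX$, and we claim no novelty for the technique. Related analyses of ridge regression appear in \citet{WGM17} and \citet{CYD18}. \citet{BDM13} append the target vector before sparsifying, as we append $\vq$, and show that deterministic regression coresets cannot ignore that vector. Our randomized variant adapts the sampling rule of \citet{LS15} and the variance argument of \citet{CP19} to the determinant potential.

\section{Our main tools}

\subsection{Single-set Spectral Sparsification by Determinants}
Let $\mV\in\RR^{d\times\ell}$ have orthonormal columns and rows $\vv_1^T,\dots,\vv_d^T$, so that $\sum_i\vv_i\vv_i^T=\mI$. Fix $\eta\in(0,1)$ and put $\delta=\eta/2$. Call $L,H$ \emph{barriers} for a symmetric $\ell\times\ell$ matrix $\mA$ if all its eigenvalues lie in the open interval $(L,H)$. Our potential is
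\[
F(\mA)=\max_{\text{barriers }L,H}\ \det(\mA-L\mI)\,\det(H\mI-\mA)\,e^{(1+\delta)L-(1-\delta)H}.
\]
The expression is a positive function of $L$ times a positive function of $H$, and each tends to zero at both ends of its interval. So the maximum is attained, and the logarithmic derivatives vanish there:
\begin{equation}\label{eq:opt}
\Tr(\mA-L\mI)^{-1}=1+\delta,\qquad \Tr(H\mI-\mA)^{-1}=1-\delta .
\end{equation}
Both traces are strictly monotone, so these equations determine the optimal barriers. At these barriers define the scores
\[
a_i=\frac{\vv_i^T(\mA-L\mI)^{-1}\vv_i}{1+\delta},\qquad
b_i=\frac{\vv_i^T(H\mI-\mA)^{-1}\vv_i}{1-\delta}.
\]

\begin{framed}
\noindent\textbf{Algorithm 1: Sparsification by determinants}\\
\textbf{Input:} $\mV$, $\eta$ and an integer $r\ge6\ell/\eta^2$.\quad
\textbf{Output:} $\mR\in\RR^{r\times d}$.
\begin{enumerate}
\item Set $\mA=\mathbf 0$.
\item For $\tau=1,\dots,r$:
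\begin{itemize}
\item Compute the scores for $\mA$, and take the first $i=i_\tau$ with $a_i\ge b_i>0$.
\item Add $t_\tau\vv_i\vv_i^T$ to $\mA$, where $t_\tau=\delta/\big((1-\delta^2)b_i\big)$.
\end{itemize}
\item Let $c$ be the midpoint of the optimal barriers of the final $\mA$. Return the matrix $\mR$ whose row $\tau$ is $\sqrt{t_\tau/c}\;\ve_{i_\tau}^T$.
\end{enumerate}
\end{framed}

To compute the barriers, let $\bm\Lambda$ be the diagonal matrix of eigenvalues of $\mA$ and $\mathbf 1$ the all-ones vector. By Eqns.~\eqref{eq:rankone} and~\eqref{eq:opt}, $L$ is the least eigenvalue of $\bm\Lambda-\mathbf 1\mathbf 1^T/(1+\delta)$ and $H$ is the greatest eigenvalue of $\bm\Lambda+\mathbf 1\mathbf 1^T/(1-\delta)$. Charging $O(\ell^3)$ for an eigendecomposition, as Paul and Drineas do, the total time is $O(rd\ell^2)$.

\begin{lemma}\label{lem:det}
Algorithm 1 is well defined, and its output satisfies $\norm{\mV^T\mW\mV-\mI}\le\eta$.
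\end{lemma}

\begin{proof}
\emph{Each step increases the potential.} By Eqn.~\eqref{eq:opt}, $\sum_ia_i=\sum_ib_i=1$. Both scores vanish if $\vv_i=\mathbf 0$ and are positive otherwise, so some $i$ has $a_i\ge b_i>0$. For this index and its weight $t$,
\[
t\,\vv_i^T(\mA-L\mI)^{-1}\vv_i\ge\frac{\delta}{1-\delta},\qquad
t\,\vv_i^T(H\mI-\mA)^{-1}\vv_i=\frac{\delta}{1+\delta}<1 .
\]
By Eqn.~\eqref{eq:rankone}, the same $L,H$ are barriers for $\mA+t\vv_i\vv_i^T$, and using them in the maximum gives
\[
F(\mA+t\vv_i\vv_i^T)\ge\Big(1+\frac{\delta}{1-\delta}\Big)\Big(1-\frac{\delta}{1+\delta}\Big)F(\mA)
=\frac{F(\mA)}{1-\delta^2}\ge e^{\delta^2}F(\mA).
\]
The barriers $-\ell,\ell$ show that $F(\mathbf 0)\ge(\ell/e)^{2\ell}$. Since $e^{r\delta^2}\ge e^{3\ell/2}>4^\ell$, the final matrix satisfies $F(\mA)>(2\ell/e)^{2\ell}$.

\emph{A large potential forces a narrow spectrum.} Write the final optimal barriers as $L=c-h$ and $H=c+h$. The exponent in $F$ equals $\eta c-2h$, and each eigenvalue $\mu$ of $\mA$ has $(\mu-L)(H-\mu)\le h^2$. As $h^{2\ell}e^{-h}$ is largest at $h=2\ell$,
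\[
(2\ell/e)^{2\ell}<F(\mA)\le h^{2\ell}e^{-h}\,e^{\eta c-h}\le(2\ell/e)^{2\ell}\,e^{\eta c-h}.
\]
Hence $0<h<\eta c$. The eigenvalues of $\mV^T\mW\mV=\mA/c$ therefore lie within $h/c<\eta$ of one.
\end{proof}

\subsection{Randomized Sampling}
The next lemma is used only for Theorem~\ref{thm:rand}. It plays no part in the proof of the main theorem.

\begin{lemma}\label{lem:rand}
Let $r\ge16n$ and $s=\sqrt{n/r}$. From $\mU$ alone one can draw a sampling and rescaling matrix $\mR\in\RR^{r\times d}$ such that, for every fixed $\vz\in\RR^d$,
\[
\Ex\norm{\mU^T\mW\mU-\mI}\le5s,\qquad
\Ex\norm{\mU^T(\mW-\mI)\vz}^2\le5s^2\norm{\vz}^2 .
\]
\end{lemma}

\begin{proof}
Let $\vu_i^T$ be the rows of $\mU$. For a symmetric $n\times n$ matrix $\mE$ put
\[
\Phi(\mE)=\max_{h>\norm{\mE}}\ \big[\log\det(h\mI+\mE)+\log\det(h\mI-\mE)-2h\big].
\]
At the maximizer, the matrices $\mP_\pm=(h\mI\pm\mE)^{-1}$ satisfy $\Tr(\mP_++\mP_-)=2$. So the numbers $p_i=\vu_i^T(\mP_++\mP_-)\vu_i/2$ sum to one. Also $p_i\ge\norm{\vu_i}^2/h$, because $(\mP_++\mP_-)/2=h(h^2\mI-\mE^2)^{-1}$. Start at $\mE=\mathbf 0$ and repeat the following $r$ times: draw $i$ with the current probability $p_i$, append the row $\ve_i^T/\sqrt{rp_i}$ to $\mR$, and add $s(\vu_i\vu_i^T/p_i-\mI)$ to $\mE$. Let $\mE_k$ be the matrix after $k$ steps and $h_k$ its maximizer.

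Consider one step, conditioned on the past. Put $\mB_\pm=s\mP_\pm^{1/2}\vu_i\vu_i^T\mP_\pm^{1/2}/p_i$ and $\mY_\pm=\mB_\pm-\Ex\mB_\pm$. The step turns $h\mI\pm\mE$ into $\mP_\pm^{-1/2}(\mI\pm\mY_\pm)\mP_\pm^{-1/2}$. Since $\mB_\pm\succeq0$ and $\Tr(\mB_++\mB_-)=2s$,
\[
\norm{\mY_\pm}\le2s\le\tfrac12,\qquad
\Ex\Tr(\mY_+^2+\mY_-^2)\le\Ex\Tr(\mB_+^2+\mB_-^2)\le4s^2 .
\]
Thus $h$ remains admissible. As $\Ex\mY_\pm=\mathbf 0$ and $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, the step lowers $\Phi$ by at most $4s^2$ in expectation. Now $\Phi(\mathbf 0)=2n\log n-2n$ and $\log x\le x/e$, so for $k\le r$,
\[
2n\log n-6n\le\Ex\Phi(\mE_k)\le\Ex[2n\log h_k-2h_k]\le2n\log n-2(1-1/e)\Ex h_k .
\]
Hence $\Ex h_k\le5n$. The first claim follows from $\mE_r=rs(\mU^T\mW\mU-\mI)$ and $\norm{\mE_r}<h_r$.

For the second, $\mU^T(\mW-\mI)\vz$ is the average of the $r$ martingale differences $\vu_iz_i/p_i-\mU^T\vz$. The one drawn from state $\mE_k$ has conditional second moment at most $\sum_{i:p_i>0}\norm{\vu_i}^2z_i^2/p_i\le h_k\norm{\vz}^2$. The differences are orthogonal, so their average has second moment at most $5n\norm{\vz}^2/r$.
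\end{proof}

\section{Theory}
All our RLSC bounds come from one formula for the error. Regress the test point $\vq=\mX\val+\mU^\perp\vbe$ on the training points, with coefficients $\vg$ and residual $\vz$:
\begin{equation}\label{eq:z}
\vg=(\mK+\lambda\mI)^{-1}\mX^T\vq,\qquad
\vz=\vq-\mX\vg=\lambda\mX(\mK+\lambda\mI)^{-1}\val+\mU^\perp\vbe .
\end{equation}

\begin{lemma}\label{lem:err}
If $\norm{\mU^T\mW\mU-\mI}\le\eta<1$, then $\tilde\mK\succ0$ and
\begin{align}
\tilde f(\vq)-f(\vq)&=(\mX\xt)^T(\mW-\mI)\vz,\label{eq:identity}\\
|\tilde f(\vq)-f(\vq)|&\le\frac{\norm{\mU^T(\mW-\mI)\vz}\norm{\vy}}{(1-\eta)\,\sigma_{min}} .\label{eq:bound}
\end{align}
\end{lemma}

\begin{proof}
The hypothesis gives $\tilde\mK\succeq(1-\eta)\mK\succ0$. We have $f(\vq)=\vy^T\vg=\xt^T(\tilde\mK+\lambda\mI)\vg$ and $\lambda\vg=\mX^T\vz$. Therefore
\[
\tilde f(\vq)-f(\vq)=\xt^T\big(\mX^T\mW\vq-\mX^T\mW\mX\vg-\lambda\vg\big)=\xt^T\mX^T(\mW-\mI)\vz .
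\]
Eqn.~\eqref{eq:bound} follows because $\mX\xt$ lies in the range of $\mU$ and
\[
(1-\eta)\norm{\mX\xt}^2\le\xt^T(\tilde\mK+\lambda\mI)\xt=\xt^T\vy\le\norm{\mX\xt}\norm{\vy}/\sigma_{min}.\qedhere
\]
\end{proof}

\subsection{Our Main Theorems on RLSC}
We first prove the additive-error guarantee. It holds for every sufficiently accurate sparsifier, so it covers the one built by BSS as well as ours.

\begin{theorem}\label{thm:main}
Let $\epsilon\in(0,1/2]$, let $\mX\in\RR^{d\times n}$ have rank $n$, and let $\vq=\mX\val+\mU^\perp\vbe$. Let the columns of $\mV$ be an orthonormal basis of the range of $[\mX,\vq]$. With $r=\lceil14(n+1)/\epsilon^2\rceil$, Algorithm 1 deterministically finds a sampling and rescaling matrix $\mR\in\RR^{r\times d}$ such that $\norm{\mV^T\mW\mV-\mI}\le2\epsilon/3$. Every $\mR$ with this property satisfies the following, simultaneously for all $\vy$ and $\lambda$.
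\begin{itemize}
\item For $\lambda=0$: $\displaystyle\quad|\tilde f(\vq)-f(\vq)|\le\frac{\epsilon\kappa_{\mX}}{\sigma_{max}}\norm{\vbe}\norm{\vy}$.
\item For $\lambda>0$: $\displaystyle\quad|\tilde f(\vq)-f(\vq)|\le\epsilon\kappa_{\mX}\norm{\val}\norm{\vy}+\frac{\epsilon\kappa_{\mX}}{\sigma_{max}}\norm{\vbe}\norm{\vy}$.
\end{itemize}
\end{theorem}

\begin{proof}
Put $\eta=2\epsilon/3$, so that $\eta/(1-\eta)\le\epsilon$. Lemma~\ref{lem:det}, with $\ell\le n+1$, supplies $\mR$. The vector $\vz$ and the columns of $\mU$ lie in the range of $\mV$. Hence $\norm{\mU^T\mW\mU-\mI}\le\eta$ and $\norm{\mU^T(\mW-\mI)\vz}\le\eta\norm{\vz}$, and Lemma~\ref{lem:err} gives
\begin{equation}\label{eq:final}
|\tilde f(\vq)-f(\vq)|\le\frac{\epsilon}{\sigma_{min}}\norm{\vz}\norm{\vy}=\frac{\epsilon\kappa_{\mX}}{\sigma_{max}}\norm{\vz}\norm{\vy}.
\end{equation}
By Eqn.~\eqref{eq:z}, $\norm{\vz}=\norm{\vbe}$ if $\lambda=0$, and $\norm{\vz}\le\sigma_{max}\norm{\val}+\norm{\vbe}$ if $\lambda>0$.
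\end{proof}

The same $\mR$ serves every test point in the range of $\mV$. In particular, the choice $\mV=\mU$ uses only the training set and serves all test points with $\vbe=\mathbf 0$. Any $k$ further test points can be served together with $\lceil14(n+k)/\epsilon^2\rceil$ features.

Next we recover the relative-error guarantee \citep[Theorem~2]{PD15}, again with half the constant. The hypothesis on $\omega$ is theirs, written without the singular value decomposition.

\begin{theorem}\label{thm:rel}
Let $\lambda>0$, $\vq=\mX\val$ and $\norm{\mU^T\mW\mU-\mI}\le\epsilon\le1/2$. If $\norm{\vg}\norm{\vy}\le\omega|f(\vq)|$, then $|\tilde f(\vq)-f(\vq)|\le\epsilon\omega\kappa_{\mX}|f(\vq)|$.
\end{theorem}

\begin{proof}
Here $\vz$ lies in the range of $\mX$ and $\mX^T\vz=\lambda\vg$, so $\norm{\vz}\le\lambda\norm{\vg}/\sigma_{min}$. Also $\norm{\mX\xt}\le\sigma_{max}\norm{\vy}/\lambda$. By Eqn.~\eqref{eq:identity} the error is at most $\epsilon\kappa_{\mX}\norm{\vg}\norm{\vy}$.
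\end{proof}

\subsection{Selecting Features Without the Test Point}
The bounds stated by Paul and Drineas are those of Theorem~\ref{thm:main}, with the second one doubled. No single small set of features can satisfy them at all test points.

\begin{theorem}\label{thm:counter}
Let $n=1$, $\mX=\mathbf 1/\sqrt d$ and $\vy=1$. For every sampling and rescaling matrix $\mR$ with at most $d/2$ rows there is a test point at which the bound for $\lambda=0$ fails for every $\epsilon\le1/2$, and the doubled bound for $\lambda>0$ fails whenever $4\epsilon(1+\lambda)<1$.
\end{theorem}

\begin{proof}
Let $\vq$ vanish on the selected features and agree with $\mX$ on the others. Then $\alpha=\mX^T\vq=\norm{\vq}^2$ is the fraction of unselected features, so $\alpha\ge1/2$ and $\norm{\vbe}^2=\alpha-\alpha^2\le\alpha^2$. Since $\tilde\vq=\mathbf 0$, the error equals $f(\vq)=\alpha/(1+\lambda)$. Since $\kappa_{\mX}=\sigma_{max}=1$, the two bounds are at most $\epsilon\alpha$ and $4\epsilon\alpha$.
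\end{proof}

Lemma~7 of \citet{PD15} asserts that $\norm{\mU^T\mW\mU^\perp\vbe}\le\epsilon\norm{\vbe}$. Suppose this is taken as a hypothesis, together with $\norm{\mU^T\mW\mU-\mI}\le\epsilon$. Inserting the two terms of $\vz$ separately into Eqn.~\eqref{eq:bound} then gives the bounds of Theorem~\ref{thm:main} with $\epsilon/(1-\epsilon)\le2\epsilon$ in place of $\epsilon$. So Lemma~\ref{lem:err} also recovers the conditional conclusion of their argument.

Finally, randomization removes the need to see the test point. For any fixed failure probability the number of features is still $O(n/\epsilon^2)$.

\begin{theorem}\label{thm:rand}
Let $\epsilon\in(0,1/2]$, $\gamma\in(0,1)$ and $r=\lceil64n/(\gamma\epsilon)^2\rceil$. Draw $\mR$ from the training set alone, as in Lemma~\ref{lem:rand}. For each fixed $\vq$ and $\lambda\ge0$, with probability at least $1-\gamma$, we have $\tilde\mK\succ0$ and the error bound of Theorem~\ref{thm:main} holds for all $\vy$.
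\end{theorem}

\begin{proof}
The residual $\vz$ does not depend on $\mR$, and $s=\sqrt{n/r}\le\gamma\epsilon/8$. By Lemma~\ref{lem:rand} and Markov's inequality, both $\norm{\mU^T\mW\mU-\mI}\le1/2$ and $\norm{\mU^T(\mW-\mI)\vz}\le\epsilon\norm{\vz}/2$ hold outside an event of probability at most
\[
10s+20s^2/\epsilon^2\le5\gamma/8+5\gamma^2/16<\gamma .
\]
When they hold, Lemma~\ref{lem:err} gives Eqn.~\eqref{eq:final}, and we conclude as before.
\end{proof}

\section{Conclusion}
The feature selection guarantee for RLSC follows from the growth of one determinant potential and one identity for the error. The argument includes its own proof of linear-size sparsification, and it identifies when the selection has to know the test point. We leave open whether an equally short determinant argument can reach the exact constant of BSS.

\end{document}
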